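\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{A short proof of a dissipative Hamiltonian characterization of
$\Omega$-admissible matrix pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega$ be an LMI region in the left half plane whose uniform part is
nonempty. Aggarwal, Gillis and Sharma showed that a real matrix pair $(E,A)$ is
regular, impulse-free and has its finite eigenvalues in $\Omega$ exactly when it
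has a dissipative Hamiltonian representation that satisfies one strict matrix
inequality. We give a short, self-contained proof of their theorem that uses no
Weierstrass, Jordan or Schur form and no Lyapunov-type theorem. The
representation is obtained in closed form from the values of $(zE-A)^{-1}$ at
infinity and at the solutions of $\det(zE-A)=\pm\varepsilon$. The required
inequalities then follow from an exact identity.
\end{abstract}

\noindent\textbf{Keywords:} descriptor system, LMI region, dissipative
Hamiltonian pair, resolvent, Newton's identities

\section{Introduction}

This paper is about locating the eigenvalues of a descriptor system
\[
E\dot x(t)=Ax(t),\qquad E,A\in\R^{n,n},
\]
by means of linear matrix inequalities (LMIs). Put $p(z)=\det(zE-A)$. The pair
$(E,A)$ is \emph{regular} when $p$ is not the zero polynomial, and the zeros of
$p$ are then its \emph{finite eigenvalues}. A regular pair is
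\emph{impulse-free} when their number, counted with multiplicity, equals the
rank of $E$, that is, when $\deg p=\rank E$.

\begin{definition}[$\Omega$-admissibility]
Let $\Omega\subseteq\CC$. We call $(E,A)$ \emph{$\Omega$-admissible} when
$p\not\equiv0$, $\deg p=\rank E$, and every zero of $p$ belongs to $\Omega$.
\end{definition}

Gillis, Mehrmann and Sharma~\cite{GMS18} showed that, for the open left half
plane, the admissible pairs are the dissipative Hamiltonian (DH) pairs
$(E,(J-R)Q)$ with $R\succ0$. Choudhary, Gillis and Sharma~\cite{CGS24} treated
LMI regions for $E=I_n$. The main theorem of Aggarwal, Gillis and
Sharma~\cite[Theorem~5]{AGS25} combines the two settings: if $\Omega$ is an LMI
region in the left half plane with nonempty uniform part, then the
$\Omega$-admissible pairs are the DH pairs that satisfy one additional strict
matrix inequality. Their method for computing a nearby $\Omega$-admissible pair
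is built on this result.

The hard part of the theorem is the existence of $Q$. In~\cite{AGS25}, this
matrix is supplied by a Lyapunov-type criterion for descriptor systems, quoted
from the literature as \cite[Theorem~2]{AGS25}; see~\cite{HL97} for a related
criterion. Already for $E=I_n$, the existence statement is the theorem of
Chilali and Gahinet~\cite{CG96} for the regions in question. Their proof treats
diagonal matrices first, reaches a general matrix by rescaling its Jordan form
until it is nearly diagonal, and then extracts a real solution from a complex
one. The standard passage from matrices to pairs adds the Weierstrass form, which
separates the finite eigenvalues from the infinite ones. Two more ingredients
enter in~\cite{AGS25}: the criterion is applied to an intersection of two regions
to obtain $R\succ0$, and a theorem of~\cite{GMS18} is used for the converse.

Our aim is to replace this chain of results by one formula. It rests on the
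observation that, for a regular impulse-free pair and $\varepsilon>0$, the
matrices $E(zE-A)^{-1}$ add up to zero when $z$ runs over the solutions of
$p(z)=\pm\varepsilon$. The resulting proof compares with the earlier one as
follows.
\begin{itemize}
\item It imports no stability theorem. Its tools are Cramer's rule, Newton's
identities and basic properties of semidefinite matrices.
\item It uses no canonical form of the pair, and defective eigenvalues need no
separate treatment.
\item It gives $Q^{-1}$ explicitly, and as a real matrix.
\item It proves the matrix inequality by an exact identity, with no error term
to absorb. The same computation gives $R\succ0$ and $Q^\top E\succeq0$.
\end{itemize}

Several ingredients are borrowed. Forming a Lyapunov matrix as a sum or integral
of Gram matrices is classical. It occurs in the frequency-domain formula for
Gramians, and in Rota's similarity theorem~\cite{Rota60} and its extension to
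general domains by Herrero and Voiculescu; see~\cite[Chapter~9]{Pau02}. It is
also well known that an impulse-free pair has a proper resolvent;
see~\cite{Dai89}. We take the splitting of $AQ^{-1}$ into $J$ and $R$
from~\cite{GMS18,AGS25}, and the eigenvector argument in the easy direction
from~\cite{CG96,AGS25}. To our knowledge, the new point is the finite sum over
the level sets $p=\pm\varepsilon$, which leads to formula~\eqref{eq:P}.

Section~\ref{sec:prelim} contains the definitions and a lemma on polynomials.
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:other}, which is not
needed for the proof, records what the formula gives for other LMI regions.

\paragraph{Notation} We write $M^*$ for the conjugate transpose of $M$, $I_n$ for
the $n\times n$ identity, and $\otimes$ for the Kronecker product. The relations
$M\succ0$ and $M\succeq0$ mean that $M$ is Hermitian and positive definite or
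semidefinite, respectively; $\prec$ and $\preceq$ are the reverse relations.
Recall that $M\otimes H\succeq0$ whenever $M,H\succeq0$, and that a real matrix
with a definite symmetric part is invertible.

\section{Preliminaries}\label{sec:prelim}

We use the notion of DH pair from~\cite{AGS25}.

\begin{definition}[DH matrix pair]\label{def:dh}
Let $E,J,R,Q\in\R^{n,n}$. We call $(E,(J-R)Q)$ a \emph{DH matrix pair} when
\begin{equation}\label{eq:dh}
J^\top=-J,\qquad R\succ0,\qquad Q\text{ is invertible},\qquad
Q^\top E=E^\top Q\succeq0 .
\end{equation}
\end{definition}

The following lemma provides the points at which we will evaluate the resolvent.

\begin{lemma}\label{lem:nodes}
Let $p$ be a nonzero real polynomial of degree $r$ whose zeros lie in an open set
$\Omega\subseteq\CC$. There is a list $z_1,\dots,z_{2r}$ of points of $\Omega$,
permuted by complex conjugation, such that $p(z_k)\neq0$ for all $k$ and
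\[
\sum_{k=1}^{2r}\frac{q(z_k)}{p(z_k)}=0
\qquad\text{for every polynomial $q$ of degree less than $r$.}
\]
\end{lemma}

\begin{proof}
For $r=0$ take the empty list. Otherwise $|p(z)|\to\infty$ as $z\to\infty$, and
$p$ has no zero in the closed set $\CC\setminus\Omega$. Hence there is
$\varepsilon>0$ with $|p|>\varepsilon$ outside $\Omega$. Let $z_1,\dots,z_r$ be
the zeros of $p-\varepsilon$ and $z_{r+1},\dots,z_{2r}$ those of $p+\varepsilon$,
with multiplicities. They lie in $\Omega$ and are permuted by conjugation.

By Newton's identities, the power sums of orders $0,\dots,r-1$ of the zeros of a
polynomial of degree $r$ do not depend on its constant coefficient. So $q$ has
the same sum $\sigma$ over both halves of the list, and the sum in the statement
is $\sigma/\varepsilon-\sigma/\varepsilon=0$.
\end{proof}

\subsection{LMI regions}

Let $B,C\in\R^{s,s}$ with $B^\top=B$. The associated \emph{LMI
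region}~\cite{CG96} is the open set
\[
\Omega=\{z\in\CC:\ f_\Omega(z)\prec0\},\qquad
f_\Omega(z)=B+zC+\bar zC^\top,
\]
and its \emph{uniform part} is
$\Omega_u=\{z\in\CC:\ zC+\bar zC^\top\prec0\}$. We say that $\Omega$ lies in the
left half plane when $\Re(z)<0$ on $\Omega$. As $\Omega$ is open, asking for
$\Re(z)\le0$ would be equivalent.

We need one known fact (compare~\cite{Kus19} and \cite[Remark~1]{AGS25}): if
$\Omega$ lies in the left half plane and $\Omega_u$ is nonempty, then
\begin{equation}\label{eq:C}
C+C^\top\succ0 .
\end{equation}
Indeed, let $w\in\Omega_u$. Then $tw\in\Omega$ for large $t>0$, so $\Re(w)<0$.
Adding $wC+\bar wC^\top\prec0$ to its complex conjugate gives
$2\Re(w)(C+C^\top)\prec0$, and \eqref{eq:C} follows.

\section{DH pairs and $\Omega$-admissibility}\label{sec:main}

The characterization of~\cite{AGS25} is expressed through the matrix
\[
\mathcal M_\Omega(E,J,R,Q)=B\otimes Q^\top E+(C-C^\top)\otimes Q^\top JQ
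-(C+C^\top)\otimes Q^\top RQ .
\]
Let $J$ be skew-symmetric, $R$ symmetric and $Q$ invertible, and put $T=EQ^{-1}$
and $Y=J-R$. Then $Q^\top E=Q^\top TQ$, so the last condition in~\eqref{eq:dh}
says that $T\succeq0$. Similarly, congruence by $I_s\otimes Q$ shows that
$\mathcal M_\Omega(E,J,R,Q)\prec0$ is equivalent to
\begin{equation}\label{eq:L}
L(T,Y):=B\otimes T+C\otimes Y+C^\top\otimes Y^*\prec0 .
\end{equation}

We begin with the easy direction.

\begin{theorem}[{\cite[Theorem~4]{AGS25}}]\label{thm:suff}
Let $\Omega$ be an LMI region in the left half plane. Every DH matrix pair
$(E,(J-R)Q)$ with $\mathcal M_\Omega(E,J,R,Q)\prec0$ is $\Omega$-admissible.
\end{theorem}

\begin{proof}
We have $p(z)=\det(zT-Y)\det Q$. Let $r=\rank E=\rank T$. In a real orthonormal
basis whose last $n-r$ vectors span $\ker T$, we have $T=\diag(T_1,0)$ with
$T_1\succ0$. Thus $\det(zT-Y)$ has degree at most $r$, and its coefficient of
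$z^r$ is $\det(T_1)\det(-Y_2)$, where $Y_2$ is the trailing $(n-r)\times(n-r)$
block of $Y$ and empty determinants equal $1$. The symmetric part of $Y_2$ is a
diagonal block of $-R\prec0$, so this coefficient is nonzero. Hence $\deg p=r$.

If $p(\lambda)=0$, choose $x\in\CC^n\setminus\{0\}$ with $Yx=\lambda Tx$. Then
\[
(x^*Tx)\,f_\Omega(\lambda)=(I_s\otimes x)^*L(T,Y)(I_s\otimes x)\prec0 .
\]
Since $x^*Tx\ge0$, this forces $f_\Omega(\lambda)\prec0$, that is,
$\lambda\in\Omega$.
\end{proof}

We now come to the main theorem.

\begin{theorem}[{\cite[Theorem~5]{AGS25}}]\label{thm:main}
Let $\Omega$ be an LMI region in the left half plane with
$\Omega_u\neq\emptyset$, and let $E,A\in\R^{n,n}$. The pair $(E,A)$ is
$\Omega$-admissible if and only if there are $J,R,Q\in\R^{n,n}$ that
satisfy~\eqref{eq:dh}, $A=(J-R)Q$ and $\mathcal M_\Omega(E,J,R,Q)\prec0$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. For necessity, let $(E,A)$ be
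$\Omega$-admissible and let $r=\rank E=\deg p$. Take $z_1,\dots,z_{2r}\in\Omega$
from Lemma~\ref{lem:nodes}. All sums below run over $k=1,\dots,2r$.

\medskip\noindent\emph{Step 1: the resolvent.}
Put $G(z)=(zE-A)^{-1}$ and $U(z)=EG(z)$, so that
\begin{equation}\label{eq:res}
AG(z)=zU(z)-I_n .
\end{equation}
Every minor of $zE-A$ has degree at most $r$, because a determinant is linear in
each column and any $r+1$ columns of $E$ are dependent. By Cramer's rule, $G(z)$
therefore has a finite real limit $N$ as $z\to\infty$. Dividing~\eqref{eq:res} by
$z$ shows that $U(z)\to0$, so $EN=0$. Each entry of $U$ thus has the form $q/p$
with $\deg q<r$, and Lemma~\ref{lem:nodes} gives
\begin{equation}\label{eq:zero}
\sum_k U(z_k)=0 .
\end{equation}

\medskip\noindent\emph{Step 2: the formula.}
Define
\begin{equation}\label{eq:P}
\boxed{\;P=\sum_k G(z_k)\,U(z_k)^*-N(AN)^*.\;}
\end{equation}
This matrix is real, since conjugation permutes the terms of the sum. Put
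$H_k=U(z_k)U(z_k)^*\succeq0$ and $H_0=(AN)(AN)^*\succeq0$. From $EN=0$,
\eqref{eq:res} and~\eqref{eq:zero} we get
\begin{equation}\label{eq:key}
EP=\sum_kH_k,\qquad
AP=\sum_k\bigl(z_kU(z_k)-I_n\bigr)U(z_k)^*-H_0=\sum_kz_kH_k-H_0 .
\end{equation}
Moreover, $H:=H_0+\sum_kH_k$ is positive definite. To see this, let $y^*Hy=0$, so
that $y^*AN=0$ and $y^*EG(z_k)=0$ for all $k$. Then $y^*E=0$, because either
$r=0$ and $E=0$, or $G(z_1)$ is invertible. Now~\eqref{eq:res} gives
$y^*=-y^*AG(z)$, and letting $z\to\infty$ yields $y^*=-y^*AN=0$.

\medskip\noindent\emph{Step 3: the inequalities.}
Write $AP=J-R$ with $J$ real skew-symmetric and $R$ real symmetric.
By~\eqref{eq:key},
\begin{align}
R&=\sum_k\bigl(-\Re(z_k)\bigr)H_k+H_0,\label{eq:R}\\
L(EP,AP)&=\sum_kf_\Omega(z_k)\otimes H_k-(C+C^\top)\otimes H_0 .\label{eq:LP}
\end{align}
Since $z_k\in\Omega$, we have $\Re(z_k)<0$ and $f_\Omega(z_k)\prec0$, while
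$C+C^\top\succ0$ by~\eqref{eq:C}. Hence, for some $\delta>0$,
\[
R\succeq\delta H\succ0\qquad\text{and}\qquad
L(EP,AP)\preceq-\delta I_s\otimes H\prec0 .
\]
In particular $AP=J-R$ is invertible, and so is $P$. Set $Q=P^{-1}$. Then
$A=(J-R)Q$, $T=EP\succeq0$ and $Y=AP$, so~\eqref{eq:dh} and~\eqref{eq:L} hold.
\end{proof}

\begin{example}
We illustrate~\eqref{eq:P} on a pair with a defective eigenvalue and a singular
$E$. Let
\[
B=0,\quad
C=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\quad
E=\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix},\quad
A=\begin{bmatrix}-1&1&0\\0&-1&0\\0&0&1\end{bmatrix}.
\]
Here $\Omega$ is the sector $|\Im(z)|<-\Re(z)$ and $p(z)=-(z+1)^2$. The choice
$\varepsilon=1/4$ gives the points $-1\pm\frac i2$ and $-1\pm\frac12$. With
$N=\diag(0,0,-1)$, formula~\eqref{eq:P} yields
\[
Q^{-1}=\begin{bmatrix}80&0&0\\0&16&0\\0&0&-1\end{bmatrix},\quad
J=\begin{bmatrix}0&8&0\\-8&0&0\\0&0&0\end{bmatrix},\quad
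R=\begin{bmatrix}80&-8&0\\-8&16&0\\0&0&1\end{bmatrix}.
\]
For this sector, \eqref{eq:L} is equivalent to $R\pm iJ\succ0$, which holds
because $80\cdot16>8^2+8^2$.
\end{example}

\section{Other LMI regions}\label{sec:other}

The assumption on $\Omega_u$ was used only for the last term of~\eqref{eq:LP}.
The same proof therefore shows exactly when it can be dropped.

\begin{corollary}\label{cor}
Let $\Omega$ be an LMI region in the left half plane and let $E,A\in\R^{n,n}$.
Matrices $J,R,Q$ as in Theorem~\ref{thm:main} exist if and only if $(E,A)$ is
$\Omega$-admissible and, in addition, $E$ is invertible or
$\Omega_u\neq\emptyset$.
\end{corollary}

\begin{proof}
Let $(E,A)$ be $\Omega$-admissible. If $\Omega_u\neq\emptyset$, apply
Theorem~\ref{thm:main}. If $E$ is invertible, then $EN=0$ gives $H_0=0$, so the
proof of that theorem works without~\eqref{eq:C}.

Conversely, if $J,R,Q$ exist, the pair is $\Omega$-admissible by
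Theorem~\ref{thm:suff}. If $E$ is singular, take $x\ne0$ with $Tx=0$ and put
$w=x^*Yx$. Then $wC+\bar wC^\top=(I_s\otimes x)^*L(T,Y)(I_s\otimes x)\prec0$, so
$w\in\Omega_u$.
\end{proof}

\begin{remark}
For invertible $E$ and $\Omega$ in the left half plane, \cite[Theorem~6]{AGS25}
uses the condition $\mathcal M_\Omega(E,J,R,Q)+I_s\otimes E^\top S\preceq0$ for
some invertible $S$ with $E^\top S\succeq0$. Such an $S$ has $E^\top S\succ0$, so
this condition implies $\mathcal M_\Omega(E,J,R,Q)\prec0$. For the reverse
implication, take $S$ to be a small positive multiple of $E$. Thus
Corollary~\ref{cor} contains that theorem too.
\end{remark}

\begin{remark}
Steps 1 and 2 and identity~\eqref{eq:LP} do not use the position of $\Omega$ in
the plane. Taking $E=I_n$, we obtain the existence part of the Chilali--Gahinet
theorem in closed form. If the eigenvalues of $A\in\R^{n,n}$ lie in an arbitrary
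LMI region $\Omega$, then
\[
X=\sum_{k=1}^{2n}(z_kI_n-A)^{-1}\bigl((z_kI_n-A)^{-1}\bigr)^*
\]
is real and positive definite, and
$B\otimes X+C\otimes AX+C^\top\otimes XA^\top\prec0$.
\end{remark}

\section{Conclusion}

We have given a direct proof of the DH characterization of $\Omega$-admissible
pairs from~\cite{AGS25}, for LMI regions in the left half plane with nonempty
uniform part. When $E$ is invertible, the proof covers every LMI region in the
left half plane. Formula~\eqref{eq:P} expresses $EQ^{-1}$ and $AQ^{-1}$ through
one family of positive semidefinite matrices, and the required inequalities can
then be checked term by term. We have not studied the numerical conditioning of
this formula.

\end{document}
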